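# The Price of Normalization in Decentralized Mixing Design: Sharp Bounds and a Lossless Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized machine learning (DML) over unreliable links benefits from aggregation weights that maximize the spectral gap of the expected mixing matrix. A recent design computes such weights by subgradient steps, replacing the projection by one symmetrization and one row normalization. We ask how much of the optimal gap this replacement loses. On every network of maximum degree $\Delta$, with vanishing, nonsummable step sizes, the long-run average gap is within a factor $(1+\sqrt\Delta)/2$ of the optimum, whether or not the iterates converge. On two rings joined by weak links, every positive initialization loses essentially $(1+\sqrt{\Delta-2})/2$. For a general class of update rules, we show in the same sense that the worst loss over all networks is determined by an extremal problem for a single device. Exactly one rule in the class, the multiplicative step, is lossless. From uniform weights on $N$ devices, each rule attains its guarantee to relative accuracy $\epsilon$ in $\mathcal O(N\Delta^2\log\Delta/\epsilon^2)$ iterations, regardless of the link reliabilities.

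## I. Introduction

In decentralized machine learning (DML), devices train a common model by averaging parameters with their neighbors. How fast they agree depends on the averaging weights. In satellite constellations and other networks without a coordinator, the devices must also compute these weights themselves, while keeping the weight matrix symmetric and doubly stochastic.

### A. Motivation and Challenges

Projecting onto these constraints couples the whole network. Zhai et al. [1] therefore follow each subgradient step with a cheap repair: the two ends of every link average their weights, and every device rescales its row to sum to one. They report performance close to that of a centralized design and state, without proof, that the output is optimal. This raises the question studied here: *how much of the optimal spectral gap can be lost by normalizing instead of projecting?*

The usual subgradient analysis does not apply. Row normalization breaks the symmetry just enforced, so the iterates are generally infeasible. The repair also removes weight in proportion to the current entries, creating a bias that survives as the step size vanishes. Finally, the iterates are not known to converge, so examining fixed points is not enough.

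### B. Related Work

Boyd, Diaconis, and Xiao [2] formulated fastest mixing as a convex program. Boyd et al. [3] gave a decentralized subgradient method for gossip, and Jakovetić et al. [4] optimized weights for random topologies. These works do not analyze the repair of [1].

The closest guarantee is that of Mirror Sinkhorn, due to Ballu and Berthet [5]. They show that one row or column scaling after each *exponentiated* gradient step suffices for convex optimization on transport polytopes. The idea that a multiplicative step tolerates an incomplete normalization is theirs. Their analysis does not cover additive steps. Its error bound is additive, so for a given Lipschitz constant the number of iterations it requires for relative accuracy grows as the inverse square of the optimal gap.

Several other ingredients have precedents. The repair by itself is an instance of Cover's portfolio iteration [6], and our entropy potential follows [5] and Csiszár and Tusnády [7]. The dependence of equilibria on the choice of normalization is known in Hebbian learning [8]. Scaling steps to remove dependence on the input magnitudes is familiar from packing algorithms [9]. The form of our answer parallels Roughgarden's results that the price of anarchy is set by very simple networks [10] and can extend beyond equilibria [11]. To our knowledge, no approximation ratio was known for the method of [1].

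### C. Contribution

We determine the loss for a family of updates containing the additive step of [1].

- *A guarantee on every network:* The loss is at most an explicit number $\alpha(\Delta)$, equal to $(1+\sqrt\Delta)/2$ for the additive step. No convergence assumption is needed.
- *A matching lower bound:* One network forces a loss arbitrarily close to $\alpha(\Delta-2)$ for every positive initialization and every choice of eigenvectors. This disproves the optimality claim in [1].
- *A unique lossless step:* Within the family, only the multiplicative step is lossless. Unlike the bound obtained from [5], our iteration bound is independent of the optimal gap.
- *Limits of other remedies:* A loss of order $\sqrt\Delta$ can occur even with identical links, and repeating the repair can make the gap superpolynomially small.

Section II sets up the model, and Section III states the guarantee. Section IV shows its sharpness and compares update rules. Section V analyzes two further networks, and Section VI concludes. The two theorems are proved in the appendices.

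**Notation:** Vectors and matrices are bold. We write $\langle\mathbf X,\mathbf Y\rangle=\sum_{i,j}x_{ij}y_{ij}$, $\|\mathbf X\|_1=\sum_{i,j}|x_{ij}|$, and $z_+=\max\{z,0\}$. The probability simplex in $\mathbb R^d$ is $\Sigma_d$, and $\mathbf e_i$ is a standard basis vector. Logarithms are natural.

## II. System Model

### A. Mixing over Unreliable Links

There are $N\ge3$ devices, and the link between $i\ne j$ succeeds with probability $q_{ij}=q_{ji}$. Let $\mathcal E$ be the set of ordered pairs with $q_{ij}>0$. All weight matrices are supported on $\mathcal E$ and the diagonal. The feasible set $\mathcal S$ consists of those that are nonnegative, symmetric, and doubly stochastic. Define

$$
\mathbf L(\mathbf A)=\frac12\sum_{(i,j)\in\mathcal E}a_{ij}q_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,\qquad
f(\mathbf A)=\min_{\mathbf v\perp\mathbf 1,\ \|\mathbf v\|=1}\mathbf v^\top\mathbf L(\mathbf A)\mathbf v. \tag{1}
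$$

For $\mathbf A\in\mathcal S$, the random mixing matrix $\mathbf P$ of [1] has mean $\overline{\mathbf P}=\mathbf I-\mathbf L(\mathbf A)$, and $f(\mathbf A)=1-\lambda_2(\overline{\mathbf P})$. The function $f$ is concave, positively homogeneous, and nondecreasing in each weight. Let $\mathbf A^\star$ maximize it over $\mathcal S$, and put $f^\star=f(\mathbf A^\star)$.

The objective of [1] is $\rho(\overline{\mathbf P})=\max\{\lambda_2,-\lambda_N\}$. We study its $\lambda_2$ branch. If all $q_{ij}\le1/2$, then $\overline{\mathbf P}\succeq0$ on $\mathcal S$ and the two problems coincide.

### B. Weight Updates with Normalization

At iteration $n$, the devices hold a row-stochastic matrix $\mathbf A_n$ with symmetric part $\mathbf S_n=(\mathbf A_n+\mathbf A_n^\top)/2$. Any minimizer $\mathbf v$ in (1) for $\mathbf A_n$ gives an ascent direction $\mathbf G_n$ with entries $g_{ij}=\frac12q_{ij}(v_i-v_j)^2\in[0,1]$ and zero diagonal. It satisfies

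$$
\langle\mathbf G_n,\mathbf S_n\rangle=f(\mathbf A_n),\qquad f^\star\le\langle\mathbf G_n,\mathbf A^\star\rangle\le\|\mathbf G_n\|_1\le2\Delta, \tag{2}
$$

where $\Delta$ is the maximum degree. Given a step size $\gamma_n>0$ and a *step profile* $h$, the update is

$$
b_{ij}=s_{ij}+\gamma_n h(s_{ij})g_{ij},\qquad r_i=\sum_jb_{ij},\qquad [\mathbf A_{n+1}]_{ij}=\frac{b_{ij}}{r_i}. \tag{3}
$$

We call $h\equiv1$ the *additive* step and $h(s)=s$ the *multiplicative* step. Since $\mathbf G_n$ is symmetric, the additive case is Algorithm 2 of [1] with exact eigenvectors, for as long as $\lambda_2$ is the active eigenvalue.

### C. Feasible Weights and Performance Measure

Let $\sigma_i$ be the row sums of $\mathbf S_n$. A feasible matrix $\hat{\mathbf A}_n\in\mathcal S$ is obtained locally by setting $\hat a_{ij}=s_{ij}/\max\{1,\sigma_i,\sigma_j\}$ on links and filling the diagonal. It is not fed back into (3). With $m_n=\max_i\sigma_i\ge1$,

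$$
f(\mathbf A_n)/m_n\le f(\hat{\mathbf A}_n)\le f(\mathbf A_n). \tag{4}
$$

We measure performance by the step-weighted average

$$
[z_n]_J=\frac{\sum_{n<J}\gamma_nz_n}{\sum_{n<J}\gamma_n}.
$$

By concavity, the feasible matrix $[\hat{\mathbf A}_n]_J$ has gap at least $[f(\hat{\mathbf A}_n)]_J$.

## III. Spectral Analysis of Normalized Updates

Our analysis rests on two assumptions.

**Assumption 1 (Connectivity and Positive Start).** The link graph is connected. The matrix $\mathbf A_0$ is row-stochastic, and its entries on $\mathcal E$ and the diagonal are at least $e^{-\Lambda}$ for some $\Lambda<\infty$.

**Assumption 2 (Step Profile).** We have $h(s)=s/\varphi(s)$, where $\varphi:[0,1]\to[0,1]$ is continuous, nondecreasing, and concave, $\varphi(1)=1$, and $s\varphi(s)$ is convex.

Uniform weights on each closed neighborhood give $\Lambda=\log(\Delta+1)$, and (3) preserves positivity. Assumption 2 includes $h(s)=s^{1-\kappa}$ for all $\kappa\in[0,1]$. It implies $s\le\varphi(s)\le1$ and $h\le1$.

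Moreover, $\varphi$ is either constant or strictly increasing. Indeed, if $\varphi=c$ on an interval, concavity gives $\varphi\le c$, while convexity of $s\varphi(s)$ gives $\varphi\ge c$.

The central quantity is

$$
\alpha(d)=\max_{\mathbf x\in\Sigma_d}\frac{\varphi(x_1)}{\sum_{j=1}^dx_j\varphi(x_j)}. \tag{5}
$$

To interpret it, consider one device with $d$ links and fixed gains $g_j$. Its row $\mathbf x$ is unchanged by a step and a normalization when $g_j\propto\varphi(x_j)$. The ratio in (5) then compares the gain of the first link with the gain the device collects. The next theorem shows that coupling between devices and changing eigenvectors cannot make the loss any larger.

**Theorem 1 (Guarantee on Every Network).** *Let Assumptions 1 and 2 hold, let $\alpha=\alpha(\Delta)$ and $0<\epsilon\le1/18$, and put $\eta=\epsilon/(16\alpha\Delta)$. If*

$$
\gamma_n\|\mathbf G_n\|_1\le\eta\ \ \text{for all }n<J,\qquad \sum_{n<J}\gamma_n\|\mathbf G_n\|_1\ge\frac{N\Delta\Lambda}{\epsilon\alpha}, \tag{6}
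$$

*then*

$$
[f(\hat{\mathbf A}_n)]_J\ge(1-18\epsilon)\frac{f^\star}{\alpha}. \tag{7}
$$

*In particular, (7) holds for $\gamma_n=\eta/\|\mathbf G_n\|_1$ and every $J\ge16N\Delta^2\Lambda/\epsilon^2$.*

*Proof.* See Appendix A. ∎

The last step rule amounts to normalizing the eigenvector by its link energy instead of its length. By (2), a constant step $\gamma\le\eta/(2\Delta)$, as in [1], is also covered once $J\ge N\Delta\Lambda/(\epsilon\alpha\gamma f^\star)$.

The proof applies to *any* sequence of nonnegative symmetric matrices $\mathbf G_n$ supported on $\mathcal E$ and any comparator $\mathbf A\in\mathcal S$. Under (6), it gives

$$
[\langle\mathbf G_n,\hat{\mathbf A}_n\rangle]_J\ge\frac{1-18\epsilon}{\alpha}\,[\langle\mathbf G_n,\mathbf A\rangle]_J .
$$

Thus exact eigenvectors are unnecessary. Unit vectors $\mathbf v\perp\mathbf 1$ with Rayleigh quotient at most $(1+\epsilon)f(\mathbf A_n)$ cost only a further factor $1+\epsilon$ in (7).

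## IV. The Price of Normalization

### A. Matching Lower Bound

The hard network resembles two orbital planes, with good links inside each plane and weak links between them.

**Theorem 2 (Loss from Every Start).** *Let $\varphi$ be nonconstant and satisfy Assumption 2, and let $\Delta\ge5$ and $\epsilon>0$. There exist a $\Delta$-regular network with all $q_{ij}\le1/4$ and a number $\delta>0$ with the following property. For every start satisfying Assumption 1, every choice of eigenvectors, and all steps $\gamma_n\le\delta$ with $\sum_n\gamma_n=\infty$,*

$$
\limsup_{J\to\infty}\left[\left(\frac{f(\mathbf A_n)}{f^\star}-\frac1{\alpha(\Delta-2)}\right)_+\right]_J\le\epsilon. \tag{8}
$$

*Furthermore, $\lambda_2$ is the active eigenvalue at every iteration.*

*Proof.* See Appendix B. ∎

The last assertion makes the theorem apply to Algorithm 2 of [1] as written. Because (8) averages a nonnegative quantity, the loss affects all but a small weighted fraction of the iterates.

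Define the *price of normalization* $\Pi(\Delta)$ as the supremum of $f^\star/\liminf_J[f(\hat{\mathbf A}_n)]_J$. The supremum ranges over networks of maximum degree $\Delta$ and runs satisfying Assumption 1 with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.

**Corollary 1.** *Under Assumption 2, $\alpha(\Delta-2)\le\Pi(\Delta)\le\alpha(\Delta)$ for all $\Delta\ge5$.*

*Proof.* Apply Theorems 1 and 2 from an iteration after which the steps are small enough. A finite prefix does not affect the limiting averages. Then let $\epsilon\to0$. For constant $\varphi$, we have $\alpha=1$ and the lower bound is trivial. ∎

### B. Choice of the Step Profile

**Corollary 2.** *Let $\Delta\ge5$.*

1. *For the additive step,*
$$
\frac{1+\sqrt{\Delta-2}}2\le\Pi(\Delta)\le\frac{1+\sqrt\Delta}2 .
$$
2. *For $h(s)=s^{1-\kappa}$ with $\kappa\in[0,1]$, we have $\Pi(\Delta)=\Theta(\Delta^{\kappa/(1+\kappa)})$.*
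3. *Under Assumption 2, $\Pi(\Delta)=1$ if and only if $h(s)=s$.*

*Proof.* 1) This is a classical norm comparison. For fixed $x_1$, the ratio (5) is largest when the other entries are equal. It then equals $(d-1)/(dx_1-2+1/x_1)$, whose maximum is $(1+\sqrt d)/2$, attained at $x_1=d^{-1/2}$.

2) Since $x_1\le\|\mathbf x\|_{1+\kappa}$, the ratio is at most $1/\|\mathbf x\|_{1+\kappa}\le d^{\kappa/(1+\kappa)}$. Taking $x_1=d^{-\kappa/(1+\kappa)}$ and the other entries equal makes the denominator at most $2d^{-\kappa}$. This attains at least half the upper bound.

3) If $\varphi\equiv1$, then $\alpha=1$. Otherwise $\varphi$ is strictly increasing, and any positive $\mathbf x$ whose first entry is strictly largest gives a ratio above one. ∎

For example, the price of the additive step at $\Delta=100$ lies between $5.44$ and $5.5$. On any network of $22$ devices, the size simulated in [1], it is below $2.8$. Multiplying each subgradient entry by the current weight removes the loss and requires no extra communication.

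The loss also affects the second-moment objective from which [1] starts. For feasible weights, $\mathbb E[\mathbf P^2]\succeq\overline{\mathbf P}^2$ gives $1-\lambda_2(\mathbb E[\mathbf P^2])\le2f(\mathbf A)$. Halving the link weights of $\mathbf A^\star$ gives $\mathbf P^2\preceq\mathbf P$, and hence a second-moment gap of at least $f^\star/2$. The loss factor for that gap is therefore at least a quarter of the loss factor for $f$.

## V. Case Studies

### A. Identical Links

Theorem 2 uses unequal reliabilities. Topology alone can cause a loss of the same order, at every iterate. Here we resolve multiple eigenvalues by averaging $\mathbf G_n$ over an orthonormal basis of the eigenspace. This is the expected direction for a uniformly random eigenvector, and it satisfies (2).

**Proposition 1.** *For arbitrarily large $\Delta$, there is a $\Delta$-regular network with $q_{ij}=1/2$ on all links such that the additive update, started from uniform weights, satisfies $f(\mathbf A_n)\le8f^\star/\sqrt\Delta$ for all $n$ and all step sizes.*

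*Proof.* Fix an integer $R\ge2$, let $d=R^4$, and let $\ell$ be a large multiple of $R$. The devices are pairs $(t,k)\in\mathbb Z_\ell\times\{1,\dots,d\}$, with layer $t$ and label $k$. Short links join all devices in consecutive layers. Long links join $(t,k)$ to $(t\pm R,k)$. Thus $\Delta=2d+2$.

The network is invariant under rotations and reflections of the layers, and under permuting the labels simultaneously in all layers of one residue class modulo $R$. These symmetries act transitively on the devices and on the ordered links of each type. By induction, $\mathbf A_n\in\mathcal S$, and its link weights take values $a_{\rm s},a_{\rm l}$ according to type. Likewise, $\mathbf G_n$ has values $g_{\rm s},g_{\rm l}$.

The numbers $\sqrt{g_{ij}}$ are Euclidean distances, so $g_{\rm l}\le R^2g_{\rm s}$. Hence (3) preserves $a_{\rm l}\le R^2a_{\rm s}$. Also $a_{\rm s}\le1/(2d)$.

The Fourier mode of frequency $\theta$ that is constant on layers has Laplacian eigenvalue
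$$
da_{\rm s}(1-\cos\theta)+a_{\rm l}(1-\cos R\theta).
$$
At $\theta_0=2\pi/\ell$, this gives $f(\mathbf A_n)\le\theta_0^2/2$.

Now take the feasible weights $a_{\rm s}=1/(4d)$ and $a_{\rm l}=1/4$. Vectors with zero sum on every layer have Rayleigh quotient at least $1/4$. Splitting the remaining frequencies at $|\theta|=\pi/R$ gives, for large $\ell$,
$$
f^\star\ge\tfrac14\min\{1-\cos R\theta_0,\ 1-\cos(\pi/R)\}\ge R^2\theta_0^2/10 .
$$
The loss is thus at least $R^2/5\ge\sqrt\Delta/8$. ∎

### B. Repeating the Repair

Instead of forming $\hat{\mathbf A}_n$, one might repeat the repair until the weights become feasible. This converges, but it can nearly disconnect the network.

**Proposition 2.** *Under Assumption 1, iteration (3) with $\gamma_n\equiv0$ converges to a matrix in $\mathcal S$. There are trees of diameter three, with $q_{ij}=1/2$ on all links, for which the limit from uniform weights has gap $N^{-\Omega(\log N)}$, although $f^\star=\Omega(N^{-2})$.*

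*Proof.* Lemma 1 in Appendix A shows that $\sum_i(\sqrt{r_i}-1)^2$ is summable over $n$. Hence every limit point $\mathbf W$ of $\mathbf A_n$ lies in $\mathcal S$. By the same lemma, the relative entropy $D(\mathbf W\|\mathbf A_n)$ is nonincreasing. It tends to zero along a subsequence, so $\mathbf A_n\to\mathbf W$.

For the example, join the centers of two stars, each with $d=2^{k+2}$ leaves. Let $x_n$ be the weight a leaf gives its center and $z_n$ the reverse weight. Then $x_0=1/2\ge z_0$. The leaf and center row sums of $\mathbf S_n$ are $1-(x_n-z_n)/2$ and $1+d(x_n-z_n)/2$. Induction gives
$$
x_{n+1}\ge(x_n+z_n)/2\ge z_{n+1},
$$
and therefore $x_n\ge2^{-n-1}$.

Each iteration divides the weight between the centers by the center row sum, which is at least $\max\{1,dx_n/2\}\ge\max\{1,2^{k-n}\}$. For $n\ge k$, this weight is at most $2^{-k(k+1)/2}$. The test vector separating the stars gives the same bound on the gap.

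In contrast, weight $1/N$ on every link is feasible. It has gap $\Omega(N^{-2})$, since an unweighted graph of diameter three has Laplacian gap at least $1/(3N)$. ∎

## VI. Conclusion

Replacing projection by symmetrization and row normalization costs a worst-case factor $(1+\sqrt\Delta)/2$ in spectral gap, up to an additive $\mathcal O(\Delta^{-1/2})$. The cost is independent of the network size, is explained by a single-device problem, and disappears with a multiplicative step. Our guarantees concern averaged iterates on the $\lambda_2$ branch. We have not proved convergence of the last iterate, nor analyzed the $\lambda_N$ branch, where additive steps can make weights negative.

## Appendix A: Proof of Theorem 1

For $\mathbf W\in\mathcal S$, let $D(\mathbf W\|\mathbf A)=\sum_{i,j}w_{ij}\log(w_{ij}/a_{ij})$ and $D_n=D(\mathbf W\|\mathbf A_n)$. This is a sum of relative entropies of rows, so $D_n\ge0$ and $D_0\le N\Lambda$.

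**Lemma 1.** *For every $\mathbf W\in\mathcal S$,*

$$
D_n-D_{n+1}\ge\gamma_n\sum_{\mathcal E}g_{ij}\left(\frac{w_{ij}}{\varphi(s_{ij})+\gamma_ng_{ij}}-h(s_{ij})\right)+\sum_i(\sqrt{r_i}-1)^2. \tag{9}
$$

*Proof.* Since $\mathbf W$ is symmetric and $s_{ij}\ge\sqrt{a_{ij}a_{ji}}$, we have $\sum w_{ij}\log a_{ij}\le\sum w_{ij}\log s_{ij}$. Since its rows sum to one,
$$
D_n-D_{n+1}\ge\sum_{\mathcal E}w_{ij}\log\frac{b_{ij}}{s_{ij}}-\sum_i\log r_i .
$$
In the first sum, use $b_{ij}/s_{ij}=1+\gamma_ng_{ij}/\varphi(s_{ij})$ and $\log(1+z)\ge z/(1+z)$. In the second, use $-\log r\ge2-2\sqrt r=(\sqrt r-1)^2-(r-1)$. The entries of $\mathbf S_n$ sum to $N$, so $\sum_i(r_i-1)=\gamma_n\sum_{\mathcal E}h(s_{ij})g_{ij}$. ∎

We will take $\mathbf W$ to be a nonlinear entrywise transform of $\mathbf A^\star$. The transform comes from the dual of (5).

**Lemma 2.** *Let $\varphi_0=\varphi(1/(2\Delta))$. Then $1\le\alpha\le\Delta$ and $\alpha\varphi_0\le1$. There is $\nu\in[1/(4\alpha),\,8\alpha\varphi_0]$ such that*

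$$
\omega(a)=\max_{0\le s\le1}\left\{s+\frac{\varphi(s)(a-\alpha s)}{\nu}\right\} \tag{10}
$$

*is nonnegative on $[0,1]$, and $\sum_j\omega(a_j)\le1$ for any list of at most $\Delta$ nonnegative numbers with $\sum_ja_j\le1$.*

*Proof.* The uniform vector in (5) gives $\alpha\ge1$. Keeping only the largest entry in the denominator gives $\alpha\le\Delta$. By Jensen's inequality, the denominator is at least $\varphi(1/\Delta)\ge\varphi_0$, so $\alpha\varphi_0\le1$.

The function $F(\mathbf x)=\varphi(x_1)-\alpha\sum_jx_j\varphi(x_j)$ is concave on $[0,1]^\Delta$. Its maximum subject to $\sum_jx_j=1$ is zero, and this hyperplane meets the interior of the cube because $\Delta\ge2$. Hence there is a Lagrange multiplier $\nu$ with

$$
F(\mathbf x)\le\nu\Big(1-\sum_jx_j\Big)\quad\text{on }[0,1]^\Delta. \tag{11}
$$

At $\mathbf x=\mathbf e_1/(2\alpha)$, we have $F\ge1/(4\alpha)$, so $\nu\ge1/(4\alpha)$. At $\mathbf x=(2/\Delta)\mathbf 1$, we obtain $\nu\le2\alpha\varphi(2/\Delta)\le8\alpha\varphi_0$, using concavity.

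Maximizing each coordinate separately in (11) gives $\omega(1)+(\Delta-1)\omega(0)\le1$. The function $\omega$ is convex and nondecreasing, and $s=0$ shows that it is nonnegative. Thus $\omega(a)\le\omega(0)+a(\omega(1)-\omega(0))$, and summing proves the last claim. ∎

We now prove the theorem.

*Step 1: The comparison matrix.* On links, set
$$
w_{ij}=(1-2\epsilon)\,\omega(a^\star_{ij})+2\epsilon/\Delta .
$$
These entries are symmetric and have row sums at most one by Lemma 2. Filling the diagonal gives $\mathbf W\in\mathcal S$.

*Step 2: One link.* Fix a link, drop its indices, and put
$$
T=h(s)+\frac{1-2\epsilon}{\nu}(a^\star-\alpha s)+\frac{2\epsilon}{\varphi_0}\Big(\frac1{2\Delta}-s\Big).
$$
Monotonicity of $\varphi$ gives $\frac1{2\Delta}-s\ge\frac{\varphi(s)}{\varphi_0}\big(\frac1{2\Delta}-s\big)$. Together with (10), this yields
$$
w\ge s+\frac{1-2\epsilon}{\nu}\varphi(s)(a^\star-\alpha s)+2\epsilon\Big(\frac1{2\Delta}-s\Big)+\frac\epsilon\Delta\ \ge\ \varphi(s)T+\frac\epsilon\Delta .
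$$
Since $\varphi_0\ge1/(2\Delta)$, we have $T\le1+4\alpha+2\epsilon\le6\alpha$. Therefore $\gamma_ngT\le6\alpha\eta\le\epsilon/\Delta$, and
$$
\frac{w}{\varphi(s)+\gamma_ng}\ge T .
$$

*Step 3: One iteration.* Write $f_n=f(\mathbf A_n)$, $\hat f_n=f(\hat{\mathbf A}_n)$, and $y=\sqrt{m_n}-1\ge0$. Because $r_i\ge\sigma_i$, the last sum in (9) is at least $y^2$. Insert Step 2 into (9), and use (2) and $\alpha\le1/\varphi_0\le8\alpha/\nu$. This gives

$$
D_n-D_{n+1}\ge\frac{\gamma_n}\nu\Big((1-2\epsilon)f^\star-(1+14\epsilon)\alpha f_n\Big)+\frac{\epsilon\alpha}\Delta\gamma_n\|\mathbf G_n\|_1+y^2. \tag{12}
$$

*Step 4: The cost of infeasibility.* We claim that

$$
\frac{\gamma_n}\nu(1+14\epsilon)\alpha\Big(f_n-(1+\epsilon)^2\hat f_n\Big)\le y^2. \tag{13}
$$

If $y\le\epsilon$, the left side is nonpositive by (4). If $y>\epsilon$, use $f_n-\hat f_n\le(1-1/m_n)f_n\le2yf_n$ and $\gamma_nf_n\le\gamma_n\|\mathbf G_n\|_1\le\eta$. As $1/\nu\le4\alpha$ and $1+14\epsilon\le2$, the left side is at most $16\alpha^2\eta y\le\epsilon y\le y^2$.

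*Step 5: Summation.* Combine (12) with (13) and sum over $n<J$. The left side is at most $N\Lambda$. By (6), the terms containing $\|\mathbf G_n\|_1$ sum to at least $N\Lambda$. Hence
$$
[\hat f_n]_J\ge\frac{1-2\epsilon}{(1+14\epsilon)(1+\epsilon)^2}\cdot\frac{f^\star}\alpha\ge(1-18\epsilon)\frac{f^\star}\alpha .
$$
For $\gamma_n=\eta/\|\mathbf G_n\|_1$, condition (6) reads $J\ge16N\Delta^2\Lambda/\epsilon^2$. ∎

## Appendix B: Proof of Theorem 2

*Construction.* Let $d=\Delta-2\ge3$. By continuity, choose $\mathbf x\in\Sigma_d$ with positive entries such that

$$
\frac{\sum_kx_k\varphi(x_k)}{\varphi(x_1)}\le\frac1{\alpha(d)}+\frac\epsilon2. \tag{14}
$$

Take two rings of $d$ devices, with reliability $1/4$ on ring links. Join every device $i$ of the first ring to every device $j$ of the second. If their positions satisfy $j-i\equiv k-1\pmod d$, set
$$
w_{ij}=w_{ji}=x_k,\qquad q_{ij}=\delta\varphi(x_k).
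$$
With all other entries zero, $\mathbf W\in\mathcal S$. Let $\mathcal R$ and $\mathcal C$ be the sets of ordered ring links and cross links. We show that the cross weights stay near $\mathbf W$ on average.

Throughout, $\delta$ is small, and constants in $\mathcal O(\cdot)$ depend only on $d,\varphi,\mathbf x$. Take $J$ so large that $N\Lambda/\sum_{n<J}\gamma_n\le\delta^2$, and write $[\cdot]$ for $[\cdot]_J$. We omit link indices in sums.

*Step 1: The optimum and the active eigenvalue.* Put weight $\sqrt\delta$ on ring links and $1-2\sqrt\delta$ on the cross links with $k=1$. The weighted graph is the Cartesian product of a cycle and an edge, so its gap is the smaller of their gaps. The cycle has gap of order $\sqrt\delta$. For small $\delta$, therefore,

$$
f^\star\ge2\delta(1-2\sqrt\delta)\varphi(x_1). \tag{15}
$$

Let $\mathbf u$ equal $1/\sqrt{2d}$ on one ring and $-1/\sqrt{2d}$ on the other. The entries $g^u_{ij}=\frac12q_{ij}(u_i-u_j)^2$ vanish on $\mathcal R$ and equal $\delta\varphi(w_{ij})/d$ on $\mathcal C$. Thus

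$$
f_n:=f(\mathbf A_n)\le\sum_{\mathcal C}g^us=\mathcal O(\delta). \tag{16}
$$

Also $\lambda_{\max}(\mathbf L(\mathbf A_n))\le2\max_i\sum_js_{ij}q_{ij}\le1+2d\delta$. The matrix $\mathbf I-\mathbf L(\mathbf A_n)$ therefore has $-\lambda_N\le2d\delta<1-f_n=\lambda_2$, so $\lambda_2$ is always active.

*Step 2: The directions are small on average.* Put $\psi=\varphi(s)+\delta$. Since $\gamma_ng\le\delta$, summing (9) gives, for every $\mathbf W'\in\mathcal S$,

$$
\Big[\sum_{\mathcal E}g\Big(\frac{w'}\psi-h(s)\Big)\Big]\le\delta^2. \tag{17}
$$

We have $h(s)\psi\le s+\delta$ and $h\le1$. Considering $s\le\tau$ and $s>\tau$ separately shows that, for every $\tau>0$,

$$
h(s)\le\frac{\tau+\delta}\psi+\frac s\tau. \tag{18}
$$

Let $V=[\sum_{\mathcal E}g/\psi]$. Use (17) with $w'=1/\Delta$ on all links, and (18) with $\tau=1/(4\Delta)\ge\delta$. Then
$$
V\le V/2+4\Delta^2[f_n]+\Delta\delta^2 .
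$$
By (16), $V=\mathcal O(\delta)$. Since $\psi\le2$, also $[\sum_{\mathcal E}g]=\mathcal O(\delta)$.

*Step 3: The eigenvector separates the rings.* Choose the sign of $\mathbf v$ so that $\mathbf v=c\mathbf u+\mathbf z$, where $c\in[0,1]$ and $\mathbf z$ has zero sum on each ring. The Poincaré inequality on a cycle gives
$$
\|\mathbf v-\mathbf u\|^2=2(1-c)\le2\|\mathbf z\|^2=\mathcal O\Big(\sum_{\mathcal R}g\Big).
$$
Thus $[\|\mathbf v-\mathbf u\|]=\mathcal O(\delta^{1/2})$. On cross links, $|g-g^u|=\mathcal O(\delta\|\mathbf v-\mathbf u\|)$, so

$$
\Big[\sum_{\mathcal C}|g-g^u|\Big]=\mathcal O(\delta^{3/2}). \tag{19}
$$

By (2) and (16), $\sum_{\mathcal R}gs\le\sum_{\mathcal C}(g^u-g)s$, whose average is $\mathcal O(\delta^{3/2})$. Applying (18) with $\tau=\delta^{1/4}$ now gives

$$
\Big[\sum_{\mathcal R}g\,h(s)\Big]\le2\delta^{1/4}V+\delta^{-1/4}\Big[\sum_{\mathcal R}gs\Big]=\mathcal O(\delta^{5/4}). \tag{20}
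$$

*Step 4: The cross weights approach $\mathbf W$.* On a cross link, define
$$
Q=(w-s)\big(\varphi(w)-\varphi(s)\big)\ge0,\qquad \chi=\frac{w-s+Q}{\varphi(w)} .
$$
Then $|\chi|=\mathcal O(1)$. Since $\varphi(s)\le1$,
$$
\frac w{\varphi(s)}-h(s)=\frac{w-s+Q/\varphi(s)}{\varphi(w)}\ge\chi .
$$
Put $U=h(s)+\chi$, so that $w\ge\varphi(s)U$. If $U>0$, then $w/\psi\ge U/(1+\delta U/w)\ge U-\delta U^2/w$. If $U\le0$, then $w/\psi\ge U$. In both cases,
$$
w/\psi-h(s)\ge\chi-\mathcal O(\delta).
$$

Apply (17) with $\mathbf W'=\mathbf W$. By (20), and since $g=\mathcal O(\delta)$ on $\mathcal C$, we obtain $[\sum_{\mathcal C}g\chi]\le\mathcal O(\delta^{5/4})$. By (19), the same holds with $g^u$ in place of $g$. As $g^u\chi=\delta(w-s+Q)/d$,
$$
\Big[\sum_{\mathcal C}(w-s)+\sum_{\mathcal C}Q\Big]\le\mathcal O(\delta^{1/4}).
$$
The first sum is nonnegative, because $\sum_{\mathcal C}w=N\ge\sum_{\mathcal C}s$. Hence $[\sum_{\mathcal C}Q]=\mathcal O(\delta^{1/4})$.

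Since $\varphi$ is continuous and strictly increasing, for each $\theta>0$ there is $c_\theta>0$, independent of $\delta$, such that $|s-w|\le\theta+Q/c_\theta$. It follows that

$$
\Big[\sum_{\mathcal C}|s-w|\Big]\to0\quad\text{as }\delta\to0, \tag{21}
$$

uniformly over the runs and the values of $J$ under consideration.

*Step 5: The loss.* By (16),
$$
f_n\le2\delta\sum_kx_k\varphi(x_k)+\frac\delta d\sum_{\mathcal C}|s-w| .
$$
Divide by (15), and use (14) and (21). For sufficiently small $\delta$, this proves (8). ∎
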